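\documentclass[preprint]{elsarticle}

\usepackage{amsmath,amssymb,amsthm}
\usepackage{float,algorithm,algpseudocode}
\usepackage{geometry}
\usepackage{hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\B}{\mathbb{B}}
\newcommand{\eps}{\epsilon}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\norm}[1]{\|#1\|}
\newcommand{\prox}{\operatorname{prox}}
\newcommand{\dist}{\operatorname{dist}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{lemma}{Lemma}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{assumption}{Assumption}[section]
\newtheorem{remark}{Remark}[section]

\begin{document}

\begin{frontmatter}

\title{A short complexity proof for the switching proximal gradient method in constrained difference-of-convex optimization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
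Liu, Zhang and Yang proved that their majorization-guided switching proximal gradient method reaches an $\eps$-KKT point of a constrained difference-of-convex program after $O(\eps^{-2})$ outer iterations and $O(\eps^{-4})$ component updates. We give a short proof of this theorem, with the same assumptions, algorithm and explicit iteration bound. The main tool is the elementary two-sided estimate for the optimality gap of a strongly convex function. Applied to the function minimized by one update, it bounds the inner iterates and gives their rate. Applied to the surrogate Lagrangian and to its constraint part, it bounds the surrogate solution and its multiplier, and controls both the inner error and the outer descent. The proof covers the original parameter choice and also permits smaller constants.
\end{abstract}

\end{frontmatter}

\noindent\textbf{MSC Code}: 65Y20, 90C26, 90C55

\section{Introduction}

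This paper concerns the difference-of-convex (DC) program
\begin{equation}\label{eq:problem}
\begin{aligned}
\min_{x\in\R^n}\quad &F_0(x):=f_0(x)+R_0(x)-S_0(x)\\
\mathrm{s.t.}\quad &F_i(x):=f_i(x)+R_i(x)-S_i(x)\le0,\qquad i\in[m]:=\{1,\ldots,m\},
\end{aligned}
\end{equation}
under the following hypothesis, in which $[m]_0:=\{0\}\cup[m]$.

\begin{assumption}\label{ass:data}
For each $i\in[m]_0$, the function $f_i:\R^n\to\R$ has an $L_i$-Lipschitz gradient, and $R_i,S_i:\R^n\to\R$ are convex. A feasible point $x^0$ is given whose level set
\[
\Omega_0:=\{x:\ F_0(x)\le F_0(x^0),\ F_i(x)\le0\text{ for }i\in[m]\}
\]
is bounded.
\end{assumption}

\noindent The $F_i$ are continuous, so $\Omega_0$ is compact and $F_{\inf}:=\min_{\Omega_0}F_0$ is finite.

A standard approach to such problems is to solve a sequence of convex upper models, as in the moving balls method~\cite{AST}. For weakly convex data, inexact schemes of this kind have oracle complexity $O(\eps^{-4})$, as shown by Ma, Lin and Yang~\cite{MLY}, Boob, Deng and Lan~\cite{BDL}, and Jia and Grimmer~\cite{JG}. He, Huang, Yao and Lin~\cite{HHYL} obtain the same order for DC constraints. The inner solver in \cite{MLY,JG,HHYL} is a version of Polyak's switching subgradient method~\cite{Polyak}. Switching methods with proximal steps are studied by Grimmer and Li~\cite{GL} and by Upadhyay, Moon and Hashemi~\cite{UMH}.

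Liu, Zhang and Yang~\cite{LZY} introduced the majorization-guided switching proximal gradient method (MGSPG) for~\eqref{eq:problem}. Each of its updates calls the proximal map of a single $R_i$. Their main result \cite[Theorem~4.2]{LZY} states that, under a uniform Slater condition, $O(\eps^{-2})$ outer iterations and $O(\eps^{-4})$ updates suffice for an $\eps$-KKT point. Their proof, the only one we know, passes through ten auxiliary results. These include a proximal gradient inequality, contraction and step-length estimates, and a uniform bound on the diameters of the surrogate feasible sets.

We prove the same theorem from one textbook inequality, Lemma~\ref{lem:gap}, which we apply to three functions.
\begin{itemize}
\item \emph{The function minimized by one update.} The smooth part of each model is an isotropic quadratic, so an update exactly minimizes the model plus a proximal term. Evaluating the inequality at three points confines the iterates to a ball and gives the recursion directly at the point where the switching test is made. This replaces \cite[Lemmas~3.1--3.3]{LZY}.
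\item \emph{The surrogate Lagrangian.} Its modulus and its subgradient bound both scale with $1+\norm{\lambda}_1$. This factor cancels, which places the surrogate solution in the same ball. The growth of the Lagrangian then gives both the inner error and the descent. This replaces \cite[Lemma~3.4 and Proposition~4.1]{LZY}.
\item \emph{The constraint part of the Lagrangian.} Here the inequality bounds the multiplier in one line, wherever the Slater point lies. This replaces \cite[Proposition~3.1]{LZY}, and the surrogate feasible sets never have to be localized.
\end{itemize}

Several ingredients come from earlier work. The algorithm, its calibration and the idea of an invariant ball are from~\cite{LZY}. Our Lemma~\ref{lem:transfer} and the final case distinction also follow that paper, and both have precedents in~\cite{JG}. The weights are those of Lacoste-Julien, Schmidt and Bach~\cite{LSB}, used for switching methods in~\cite{MLY}. Treating a step as the minimization of a regularized model is the viewpoint of~\cite{AD,DD}, and our recursion is a strongly convex version of \cite[Lemma~3.4]{AD}. The multiplier bound has the form found in \cite[Lemma~1]{MLY} for compact domains. The full modulus of the Lagrangian is noted in the proof of \cite[Proposition~4.1]{LZY}, although the bounds there do not rely on it. Our contribution is the shorter argument; the order of complexity is unchanged.

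Section~\ref{sec:prelim} sets up the models and proves the basic inequality. Section~\ref{sec:algorithm} recalls the algorithms and analyzes one surrogate. Section~\ref{sec:convergence} proves the theorem, and Section~\ref{sec:conclusion} concludes.

\section{Notation and preliminaries}\label{sec:prelim}

The norm $\norm{\cdot}$ is Euclidean, $\B(x,r)$ is a closed ball, and $\prox_{\gamma R}(z)$ is the minimizer of $R+\norm{\cdot-z}^2/(2\gamma)$. In~\cite{LZY}, the tuple $(F_i,f_i,R_i,S_i)$ is written $(F,f,P_1,P_2)$ for $i=0$ and $(G_i,g_i,Q_{i1},Q_{i2})$ for $i\in[m]$.

We take two classical facts about finite convex functions on $\R^n$ from~\cite{Rock}. First, their subdifferentials are nonempty, additive, and bounded on bounded sets (Theorems~23.4, 23.8 and~24.7). Second, suppose that $\hat x$ minimizes $H_0$ subject to $H_i\le0$, $i\in[m]$, and that some point satisfies all these constraints strictly. Then there are $\lambda\in\R^m_+$ and $v_i\in\partial H_i(\hat x)$ with
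\begin{equation}\label{eq:kkt}
v_0+\sum_{i=1}^m\lambda_iv_i=0,\qquad \lambda_iH_i(\hat x)=0\quad(i\in[m])
\end{equation}
(Corollary~28.2.1 and Theorem~28.3). Everything else is proved below, beginning with the standard quadratic growth and Polyak--\L{}ojasiewicz inequalities.

\begin{lemma}\label{lem:gap}
Let $\varphi:\R^n\to\R$ be $\alpha$-strongly convex, $\alpha>0$, with minimizer $p$. For all $z\in\R^n$ and $v\in\partial\varphi(z)$,
\begin{equation}\label{eq:gap}
\frac\alpha2\norm{z-p}^2\le\varphi(z)-\varphi(p)\le\frac{\norm v^2}{2\alpha}.
\end{equation}
In particular, $\norm{z-p}\le\norm v/\alpha$.
\end{lemma}

\begin{proof}
The left inequality is strong convexity at $p$, where $0\in\partial\varphi(p)$. The right one follows from $\varphi(p)-\varphi(z)\ge\ip v{p-z}+\frac\alpha2\norm{p-z}^2\ge-\norm v^2/(2\alpha)$.
\end{proof}

The target of the method is the following notion, from \cite[Definition~2.2]{LZY}.

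\begin{definition}[$\eps$-KKT point]\label{def:kkt}
We call $x$ an $\eps$-KKT point of~\eqref{eq:problem} with multiplier $\lambda\in\R^m_+$ if there are a feasible $z\in\B(x,\eps)$ and subgradients $p_i\in\partial R_i(z)$, $q_i\in\partial S_i(x)$, $i\in[m]_0$, such that, with $\lambda_0:=1$,
\[
\Big\|\sum_{i=0}^m\lambda_i\bigl(\nabla f_i(z)+p_i-q_i\bigr)\Big\|\le\eps,
\qquad
\sum_{i=1}^m|\lambda_iF_i(z)|\le\eps.
\]
\end{definition}

To build the models, fix $\rho_i>0$ and put $\mu_i:=L_i+\rho_i$ for $i\in[m]_0$. Let $\mu$ and $\bar\mu$ be the smallest and the largest $\mu_i$. At a center $x\in\Omega_0$, take $\zeta_i\in\partial S_i(x)$. The vector $\zeta_0$ is arbitrary, while $\zeta_1,\ldots,\zeta_m$ are given by a selection $x\mapsto\zeta_i(x)$ fixed in advance. For $i\in[m]_0$, define
\[
h_i(z):=f_i(x)-S_i(x)+\ip{\nabla f_i(x)-\zeta_i}{z-x}+\frac{\mu_i}2\norm{z-x}^2,
\qquad H_i:=h_i+R_i.
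\]
Each $H_i$ is $\mu_i$-strongly convex. The \emph{surrogate at $x$} is
\begin{equation}\label{eq:surrogate}
\min_{z\in\R^n}\ H_0(z)\quad\mathrm{s.t.}\quad H_i(z)\le0,\quad i\in[m].
\end{equation}
With $d:=z-x$, the model error is
\begin{equation}\label{eq:error}
H_i(z)-F_i(z)=\frac{\mu_i}2\norm d^2-\bigl[f_i(z)-f_i(x)-\ip{\nabla f_i(x)}d\bigr]+\bigl[S_i(z)-S_i(x)-\ip{\zeta_i}d\bigr].
\end{equation}
The first bracket is at most $L_i\norm d^2/2$ in absolute value, and the second is nonnegative. Hence
\begin{equation}\label{eq:major}
H_i(x)=F_i(x),\qquad F_i(z)+\frac{\rho_i}2\norm{z-x}^2\le H_i(z)\quad(z\in\R^n).
\end{equation}
In particular, $x$ is feasible for~\eqref{eq:surrogate}. The constraint qualification is that of \cite[Assumption~2.1]{LZY}.

\begin{assumption}[Uniform Slater condition]\label{ass:slater}
For some $\sigma>0$, the surrogate at each $x\in\Omega_0$ has a point $s$ with $\max_{i\in[m]}H_i(s)\le-\sigma$.
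\end{assumption}

Finally, we fix constants that serve all centers. Since $\Omega_0$ is compact, we can choose $M>0$ with $\norm{\nabla f_i(x)}+\norm p+\norm q\le M$ for all $i\in[m]_0$, $x,z\in\Omega_0$, $p\in\partial R_i(z)$ and $q\in\partial S_i(x)$. Set
\[
r:=\frac M\mu,\qquad
B:=M+\bar\mu r+\sup\bigl\{\norm p:\ p\in\partial R_i(z),\ i\in[m]_0,\ \dist(z,\Omega_0)\le r\bigr\}<\infty.
\]
Since $\partial H_i(z)=\nabla f_i(x)-\zeta_i+\mu_i(z-x)+\partial R_i(z)$, every $v\in\partial H_i(z)$ satisfies
\begin{equation}\label{eq:subgrad}
\norm v\le M+\mu_i\norm{z-x}\quad\text{if }z\in\Omega_0,
\qquad\quad
\norm v\le B\quad\text{if }z\in\B(x,r).
\end{equation}

\section{Algorithm}\label{sec:algorithm}

We recall the two levels of the method of~\cite{LZY}. For one surrogate, we estimate first the computed point and then the exact solution.

\subsection{Switching proximal gradient method}

Fix an integer $t_0\ge2\bar\mu/\mu-2$. The weights and stepsizes are
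\[
w_t:=t+t_0+1,\qquad \gamma_t:=\frac2{\mu(w_t+1)}\le\frac1{\bar\mu}.
\]

\begin{algorithm}[H]
\caption{SPG for the surrogate at $x$ \cite[Algorithm~1]{LZY}}\label{alg:spg}
\begin{algorithmic}[1]
\Require Tolerance $\tau>0$, integer $T\ge1$, and $z^0:=x$.
\For{$t=0,\ldots,T-1$}
\State If $\max_{i\in[m]}H_i(z^t)\le\tau$, let $\ell_t:=0$. Otherwise let $\ell_t\in[m]$ attain this maximum.
\State $z^{t+1}:=\prox_{\gamma_tR_{\ell_t}}\bigl(z^t-\gamma_t\nabla h_{\ell_t}(z^t)\bigr)$.
\EndFor
\State \textbf{Return} $y:=\sum_{t\in I}w_tz^t\big/\sum_{t\in I}w_t$, where $I:=\{t<T:\ell_t=0\}$.
\end{algorithmic}
\end{algorithm}

Feasibility of $x$ gives $0\in I$, so $y$ is well defined.

\begin{proposition}[Inner accuracy]\label{prop:inner}
Let Assumption~\ref{ass:data} hold, let $x\in\Omega_0$, and suppose that
\[
\tau T\ge C_*:=\max\Big\{\frac{2B^2}\mu,\ \frac{\mu(t_0+1)r^2}4\Big\}.
\]
Then $H_i(y)\le\tau$ for $i\in[m]$, and $H_0(y)\le H_0(u)+\tau$ for every $u\in\B(x,r)$ that is feasible for~\eqref{eq:surrogate}.
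\end{proposition}

\begin{proof}
The first claim follows from convexity, since $H_i(z^t)\le\tau$ for $t\in I$. For the second, fix $t$ and write $i=\ell_t$, $\gamma=\gamma_t$. The point $z^{t+1}$ minimizes the $\gamma^{-1}$-strongly convex function
\begin{equation}\label{eq:step}
\begin{aligned}
\varphi(z)&:=h_i(z^t)+\ip{\nabla h_i(z^t)}{z-z^t}+R_i(z)+\frac1{2\gamma}\norm{z-z^t}^2\\
&\phantom{:}=H_i(z)+\frac{\gamma^{-1}-\mu_i}2\norm{z-z^t}^2,
\end{aligned}
\end{equation}
where the equality holds because $h_i$ has Hessian $\mu_i\,\mathrm{Id}$. We apply Lemma~\ref{lem:gap} to $\varphi$ at $x$, $z^t$ and $u$.

If $\norm{z^t-x}\le r$, then by \eqref{eq:subgrad} and $\gamma^{-1}\ge\mu_i$, the subgradients of $\varphi$ at $x$ have norm at most $M+(\gamma^{-1}-\mu_i)r\le r/\gamma$. Hence $\norm{z^{t+1}-x}\le r$. By induction, all iterates lie in $\B(x,r)$.

At $z^t$, the functions $\varphi$ and $H_i$ have the same value and the same subgradients, whose norms are at most $B$. The right half of~\eqref{eq:gap} at $z^t$ and the left half at $u$, together with $\mu_i\ge\mu$, give
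\[
H_i(z^t)-\frac{\gamma B^2}2\le\varphi(z^{t+1})\le H_i(u)+\frac{\gamma^{-1}-\mu}2\norm{z^t-u}^2-\frac1{2\gamma}\norm{z^{t+1}-u}^2.
\]
Multiply by $w_t$ and substitute $\gamma^{-1}=\mu(w_t+1)/2$. With $D_t:=\frac\mu4w_t(w_t-1)\norm{z^t-u}^2$, we obtain
\begin{equation}\label{eq:recursion}
w_t\bigl(H_{\ell_t}(z^t)-H_{\ell_t}(u)\bigr)\le D_t-D_{t+1}+\frac{B^2}\mu.
\end{equation}
Summed over $t<T$, the right side is at most
\[
D_0+\frac{TB^2}\mu\le C_*\Big(t_0+\frac T2\Big)\le\tau T\Big(t_0+\frac T2\Big)\le\tau\sum_{t<T}w_t.
\]
Therefore
\begin{equation}\label{eq:sum}
\sum_{t<T}w_t\bigl(H_{\ell_t}(z^t)-H_{\ell_t}(u)-\tau\bigr)\le0.
\end{equation}
The terms with $t\notin I$ are positive, because there $H_{\ell_t}(z^t)>\tau$ and $H_{\ell_t}(u)\le0$. Deleting them and using the convexity of $H_0$ gives $H_0(y)\le H_0(u)+\tau$.
\end{proof}

\subsection{Majorization-guided switching proximal gradient method}

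The outer loop moves the center to the output of SPG until the move becomes short.

\begin{algorithm}[H]
\caption{MGSPG \cite[Algorithm~2]{LZY}}\label{alg:mgspg}
\begin{algorithmic}[1]
\Require The point $x^0$, inner parameters $\tau,T,t_0$, and a threshold $\eta>0$.
\For{$k=0,1,\ldots$}
\State Let $x^{k+1}$ be the output of Algorithm~\ref{alg:spg} for the surrogate at $x^k$.
\State If $\norm{x^{k+1}-x^k}\le\eta$, \textbf{return} $x^k$.
\State If $x^{k+1}$ is infeasible for~\eqref{eq:problem} or $F_0(x^{k+1})>F_0(x^k)$, \textbf{stop} and report ``insufficient inner accuracy''.
\EndFor
\end{algorithmic}
\end{algorithm}

Every center lies in $\Omega_0$, by the test in line~4. The surrogate at such a center has a solution $\hat x$, since $H_0$ is continuous and coercive and the feasible set is closed and nonempty. Under Assumption~\ref{ass:slater}, there are $\lambda$ and $v_0,\ldots,v_m$ satisfying~\eqref{eq:kkt}. We keep this notation from now on.

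\begin{proposition}[The surrogate solution]\label{prop:exact}
Let Assumptions~\ref{ass:data} and~\ref{ass:slater} hold, and let $x\in\Omega_0$. Then
\[
\hat x\in\Omega_0\cap\B(x,r),\qquad \norm\lambda_1\le\Lambda_*:=\frac{M+\mu_0r}{\sqrt{2\mu\sigma}},
\]
and
\begin{equation}\label{eq:growth}
\frac{\mu_0}2\norm{z-\hat x}^2\le H_0(z)-H_0(\hat x)+\sum_{i=1}^m\lambda_iH_i(z)\qquad(z\in\R^n).
\end{equation}
\end{proposition}

\begin{proof}
By~\eqref{eq:major}, $\hat x$ is feasible for~\eqref{eq:problem} and $F_0(\hat x)\le H_0(\hat x)\le H_0(x)=F_0(x)$. Thus $\hat x\in\Omega_0$.

Put $\psi:=\sum_{i=1}^m\lambda_iH_i$ and $a:=\norm\lambda_1$. By~\eqref{eq:kkt}, $\psi(\hat x)=0$ and $\hat x$ minimizes the $(\mu_0+\mu a)$-strongly convex function $H_0+\psi$. This function has a subgradient at $x$ of norm at most $(1+a)M$. Lemma~\ref{lem:gap} gives both \eqref{eq:growth} and
\[
\norm{x-\hat x}\le\frac{(1+a)M}{\mu_0+\mu a}\le r.
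\]
If $a>0$, then $\psi$ is $\mu a$-strongly convex, and $-v_0\in\partial\psi(\hat x)$ by~\eqref{eq:kkt}. With the Slater point $s$, Lemma~\ref{lem:gap} and~\eqref{eq:subgrad} give
\[
\sigma a\le\psi(\hat x)-\psi(s)\le\psi(\hat x)-\min\psi\le\frac{\norm{v_0}^2}{2\mu a}\le\frac{(M+\mu_0r)^2}{2\mu a}.
\]
Hence $a\le\Lambda_*$.
\end{proof}

\section{Convergence analysis}\label{sec:convergence}

We calibrate the method as in~\cite{LZY}. Let $M_S:=\sup\{\norm q:q\in\partial S_i(x),\ x\in\Omega_0,\ i\in[m]\}$ and
\[
\hat\rho:=\max\Big\{1,\ \max_{i\in[m]_0}(L_i+\mu_i),\ \max_{i\in[m]}\frac{L_i+\mu_i}2+2M_S\Big\}.
\]
Fix any constants $\Lambda,C,\kappa,c$, independent of $\eps$, such that
\begin{equation}\label{eq:constants}
\Lambda\ge\Lambda_*,\quad C\ge C_*,\quad \kappa\ge\hat\rho(1+\Lambda),\quad
0<c\le\frac1{\kappa^2}\min\Big\{\frac{\mu_0}{32(1+\Lambda)},\ \min_{i\in[m]}\frac{\rho_i}4\Big\}.
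\end{equation}
Remark~\ref{rem:constants} checks that the values used in~\cite{LZY} are among these. For $\eps\in(0,1]$, set
\begin{equation}\label{eq:parameters}
\delta:=\frac\eps\kappa,\qquad \eta:=\frac{3\delta}4,\qquad \tau:=c\eps^2,\qquad T:=\Big\lceil\frac C\tau\Big\rceil.
\end{equation}
A center within distance $\delta$ of its surrogate solution already meets the target.

\begin{lemma}[KKT transfer]\label{lem:transfer}
In the setting of Proposition~\ref{prop:exact}, if $\norm{\hat x-x}\le\delta$, then $x$ is an $\eps$-KKT point with multiplier $\lambda$.
\end{lemma}

\begin{proof}
Take $z=\hat x$ and $q_i=\zeta_i$ in Definition~\ref{def:kkt}. The point $\hat x$ is feasible, and $\delta\le\eps\le1$. Write $v_i=\nabla f_i(x)-\zeta_i+\mu_i(\hat x-x)+p_i$ with $p_i\in\partial R_i(\hat x)$. Then $\nabla f_i(\hat x)+p_i-\zeta_i$ is within $(L_i+\mu_i)\delta\le\hat\rho\delta$ of $v_i$. By~\eqref{eq:kkt}, the stationarity residual is at most $(1+\Lambda)\hat\rho\delta\le\eps$.

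For $i\in[m]$ and $z=\hat x\in\Omega_0$, the second bracket in~\eqref{eq:error} is at most $\ip{q-\zeta_i}{\hat x-x}\le2M_S\delta$, where $q\in\partial S_i(\hat x)$. Thus
\[
0\le H_i(\hat x)-F_i(\hat x)\le\frac{L_i+\mu_i}2\delta^2+2M_S\delta\le\hat\rho\delta.
\]
Since $\lambda_iH_i(\hat x)=0$, we get $\sum_{i=1}^m|\lambda_iF_i(\hat x)|\le\Lambda\hat\rho\delta\le\eps$.
\end{proof}

The main theorem now follows by evaluating \eqref{eq:growth} at the inner output and at the center.

\begin{theorem}[Complexity of MGSPG]\label{thm:main}
Let Assumptions~\ref{ass:data} and~\ref{ass:slater} hold, and let $\eps\in(0,1]$. With the parameters \eqref{eq:constants}--\eqref{eq:parameters}, Algorithm~\ref{alg:mgspg} never reports ``insufficient inner accuracy''. After at most
\[
K_\eps:=\left\lfloor\frac{16\kappa^2\bigl(F_0(x^0)-F_{\inf}\bigr)}{\mu_0\eps^2}\right\rfloor+1=O(\eps^{-2})
\]
outer iterations, it returns an $\eps$-KKT point whose multiplier satisfies $\norm\lambda_1\le\Lambda$. Each outer iteration makes $T$ component proximal gradient updates, so their total number is at most
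\[
K_\eps T\le\left(\frac{16\kappa^2\bigl(F_0(x^0)-F_{\inf}\bigr)}{\mu_0\eps^2}+1\right)\left(\frac C{c\eps^2}+1\right)=O(\eps^{-4}).
\]
At most $mK_\eps T=O(m\eps^{-4})$ surrogate constraint values are computed.
\end{theorem}

\begin{proof}
Consider an iteration with center $x=x^k\in\Omega_0$ and output $y=x^{k+1}$. The calibration gives
\[
(1+\Lambda)\tau\le\frac{\mu_0\delta^2}{32},\qquad \tau\le\frac{\rho_i\delta^2}4\quad(i\in[m]).
\]
By Proposition~\ref{prop:exact}, we may take $u=\hat x$ in Proposition~\ref{prop:inner}. Then \eqref{eq:growth} at $z=y$ yields $\frac{\mu_0}2\norm{y-\hat x}^2\le(1+\Lambda)\tau$, so $\norm{y-\hat x}\le\delta/4$.

If $\norm{y-x}\le3\delta/4$, the algorithm returns $x$. Here $\norm{\hat x-x}\le\delta$, so Lemma~\ref{lem:transfer} shows that $x$ is an $\eps$-KKT point, with $\norm\lambda_1\le\Lambda$.

Otherwise $\norm{y-x}>3\delta/4$ and $\norm{\hat x-x}>\delta/2$. By~\eqref{eq:major},
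\[
F_i(y)\le\tau-\frac{9\rho_i\delta^2}{32}<0\qquad(i\in[m]).
\]
Moreover, \eqref{eq:growth} at the feasible point $z=x$ gives $H_0(\hat x)\le F_0(x)-\mu_0\delta^2/8$. Hence
\[
F_0(y)\le H_0(y)\le H_0(\hat x)+\tau\le F_0(x)-\frac{\mu_0\delta^2}8+\frac{\mu_0\delta^2}{32}\le F_0(x)-\frac{\mu_0\eps^2}{16\kappa^2}.
\]
So $y$ passes the test in line~4 and becomes the next center. As $F_0\ge F_{\inf}$ on $\Omega_0$, this case occurs at most $K_\eps-1$ times. Each iteration makes $T$ updates, and each update evaluates $m$ surrogate constraints, which gives the remaining counts.
\end{proof}

The proof is complete. The next two remarks only compare its scope with that of~\cite{LZY}.

\begin{remark}[The original parameters are covered]\label{rem:constants}
Take for $M$ the constant $M_{\rm lev}$ of~\cite{LZY}, and let $N:=\max\{-F_i(x):x\in\Omega_0,\ i\in[m]\}$. That paper uses
\[
R_S=\frac{M+\sqrt{M^2+2\mu N}}\mu,\qquad
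\Lambda=\frac{2R_S(M+\mu_0R_S)}\sigma,\qquad
t_0=\Big\lceil\frac{2\bar\mu}\mu\Big\rceil-2,
\]
and a constant $C=C_{\rm spg}\ge8\hat M^2/\mu$, where $\hat M$ is defined like $B$ with $R_S\ge r$ in place of $r$. Its conditions on $\kappa$ and $c$ are those in~\eqref{eq:constants}, together with $c\le1$.

Lemma~\ref{lem:gap} for $H_1$ at $x$ gives $\sigma-N\le H_1(x)-H_1(s)\le M^2/(2\mu)$. Thus $\sqrt{2\mu\sigma}\le\mu R_S$, and so $\Lambda_*\le\Lambda/4$. Also $\mu(t_0+1)r^2/4\le\bar\mu r^2/2\le B^2/(2\mu)$, so $C_*=2B^2/\mu\le C_{\rm spg}/4$. Theorem~\ref{thm:main} therefore contains \cite[Theorem~4.2]{LZY} with its explicit constants.
\end{remark}

\begin{remark}[General smooth parts]
The inner bound in \cite[Theorem~3.1]{LZY} allows an arbitrary starting point $x$ and any $\mu_i$-strongly convex $h_i$ with $\beta_i$-Lipschitz gradient, provided that $\gamma_0\le\min_i\mu_i/\beta_i^2$ and \eqref{eq:surrogate} is feasible. The main theorem does not need this generality, but the same argument gives it.

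Choose $r>0$ so that each $H_i$ has a subgradient at $x$ of norm at most $\mu r/2$, and let $B$ bound all subgradients of the $H_i$ on $\B(x,r)$. The second line of~\eqref{eq:step} is now an upper bound for $\varphi$, while $\varphi$ and $H_i$ still share their value and subgradients at $z^t$. The map $A:=\mathrm{Id}-\gamma\nabla h_i$ has Lipschitz constant at most $(1-2\gamma\mu_i+\gamma^2\beta_i^2)^{1/2}\le1-\gamma\mu/2$. So, if $z^t\in\B(x,r)$, the set $\gamma\partial\varphi(x)=\gamma\partial H_i(x)+A(x)-A(z^t)$ contains a vector of norm at most $r$. The iterates again stay in $\B(x,r)$, and \eqref{eq:recursion} holds for every $u$.

Now let $u$ solve~\eqref{eq:surrogate}, and let $T\ge\max\{1,2\sqrt{D_0/\tau},4B^2/(\mu\tau)\}$. Then $D_0+TB^2/\mu\le\tau T^2/2$, which gives~\eqref{eq:sum}. This forces $I\ne\emptyset$, and $H_0(y)\le H_0(u)+\tau$ and $H_i(y)\le\tau$ for $i\in[m]$ follow as before. The budget in~\cite{LZY} is the same, with $8$ in place of $4$.
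\end{remark}

\section{Conclusion}\label{sec:conclusion}

The complexity theorem for MGSPG follows from the two-sided bound~\eqref{eq:gap}, one telescoping sum, and the convex KKT theorem. A single ball of radius $M/\mu$ contains both the inner iterates and the surrogate solution, and the multiplier is bounded without locating the Slater point. The proof applies to the method of~\cite{LZY} unchanged. As in that paper, setting the parameters in practice requires bounds on the problem constants.

\end{document}
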